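# A Short Convergence Proof for an Adaptive Variance Reduction Zeroth-Order Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** ZO-AdaSPIDER minimizes a smooth non-convex finite sum using only function values. Zhu and Zhang derived its $O(\log T/T^{1/2})$ convergence rate from four lemmas. We give a self-contained proof consisting of one variance recursion, one telescoping sum of step sizes and the descent inequality. No logarithm enters the argument, so the rate improves to $O(1/T^{1/2})$, with explicit constants, for the same algorithm and the same finite-difference radius. A separate example shows that the finite-difference error, which the original statement absorbs into its $O$-notation, cannot be absorbed uniformly in the parameters.

**Keywords:** Zeroth-order Algorithm; Adaptive Step Size; Variance Reduction; Finite-sum Optimization.

## 1. Introduction

Adaptive step sizes and variance reduction are two standard tools for training models on large data sets. AdaGrad [1] and its scalar version [2] compute the step size from past gradients, so they need no smoothness constant. SARAH [3] and SPIDER [4] reduce sampling noise by updating a gradient estimate recursively. Kavis et al. [5] combined the two tools in AdaSPIDER.

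When only function values are available, gradients can be replaced by coordinate finite differences. Liu et al. [6] and Ji et al. [7] analyzed variance reduction in this setting. Zhu and Zhang [8] made the same replacement in AdaSPIDER and obtained the rate $O(\log T/T^{1/2})$. Their proof follows [5] and uses four lemmas: a polynomial growth bound for the estimates, a logarithmic bound for their errors, a bound for the sum of their norms, and a second error bound weighted by the step sizes.

Rates without the logarithm are known for other first-order methods. Jiang et al. [9] and Shestakov et al. [10] replace the square root in the step size by a power below $1/3$. Yuan [11] treats a mini-batch proximal method with bounded sublevel sets. Gratton and Toint [12] give a general theory of AdaGrad-type methods whose cumulative squared error is controlled by their cumulative squared steps. That theory offers another route to the present problem, but it requires both a variance lemma and control of a logarithmic potential.

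This paper makes two contributions:

1) We prove the main theorem of [8] using only the weighted error bound, which we derive in full. The other three lemmas are not needed, and nothing replaces them. In particular, there is no logarithmic potential, implicit inequality or case distinction.

2) The proof gives the rate $O(1/T^{1/2})$ and removes the dependence on the initial gradient norm.

Two observations make this possible. First, with step sizes $\gamma_t$ and estimates $v_t$, the sampling and curvature errors are both controlled by $\sum_t\gamma_t^3\|v_t\|^2$, which is bounded by a constant on every run. Second, if both the true and the estimated gradient are kept in the descent inequality, the random step size cancels by the arithmetic-geometric mean inequality.

The individual tools are known. The weighted recursion is the idea of [5, Lemma 5] and [8, Lemma 4], and the treatment of finite differences follows [6, 7]. The bound on the cubic sum appears in the AdaGrad analysis of Wang et al. [13]. Keeping both gradients in the descent inequality is standard for constant step sizes, as in [14], and comparison with the last step size is used in [2]. Our contribution is their combination.

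Section 2 states the problem, and Section 3 recalls the algorithm and its assumptions. Sections 4.1 and 4.2 contain the whole proof. Section 4.3 examines the constant in the original statement, and Section 5 concludes.

## 2. Problem Statement and the Notations

### 2.1. Problem Statement

We seek approximate stationary points for

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where no convexity is assumed. A differentiable function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. Integration along a segment then gives

$$|h(x+u)-h(x)-\langle\nabla h(x),u\rangle|\le \frac L2\|u\|^2. \tag{2}$$

### 2.2. Notations

The norm is Euclidean, and $e_1,\dots,e_d$ is the standard basis. The symbol $\sum_t$ denotes a sum over $t=0,\dots,T-1$. We write $g_t=\nabla f(x_t)$ for the true gradient at the iterate $x_t$. Every random variable below takes finitely many values, so all expectations are finite.

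## 3. Algorithm Design and Assumptions

### 3.1. Algorithm Design

Fix radii $0<\mu_j\le\mu$. The coordinate gradient estimator, which is linear in $h$, is

$$\hat\nabla h(x)=\sum_{j=1}^d\frac{h(x+\mu_je_j)-h(x-\mu_je_j)}{2\mu_j}\,e_j. \tag{3}$$

**Table 1.** Algorithm 1, ZO-AdaSPIDER [8]

> **Input:** $x_0\in\mathbb R^d$, integers $T,q\ge1$, and parameters $\beta_0,G_0>0$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $q$ divides $t$, set $v_t=\hat\nabla f(x_t)$.
> 2. Otherwise draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of the past, and set $v_t=v_{t-1}+\hat\nabla f_{i_t}(x_t)-\hat\nabla f_{i_t}(x_{t-1})$.
> 3. Set $\gamma_t=1\big/\Big(q^{1/4}\beta_0\sqrt{q^{1/2}G_0^2+\sum_{s=0}^t\|v_s\|^2}\Big)$.
> 4. Set $x_{t+1}=x_t-\gamma_tv_t$.

The refresh period is $q$, as in equation (6) and the proofs of [8]. The pseudocode there prints $n$ in this place.

Put $c=\sqrt q\,\beta_0^2$ and $\gamma_{-1}=1/(\sqrt q\,\beta_0G_0)$. The step size rule then reads

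$$\gamma_t^{-2}-\gamma_{t-1}^{-2}=c\|v_t\|^2. \tag{4}$$

Thus the step sizes are non-increasing. Note also that $\gamma_0$ is deterministic.

### 3.2. Assumptions

**Assumption 1:** Each $f_i$, and hence $f$, is $L$-smooth.

**Assumption 2:** The gap $m_0=f(x_0)-\inf f$ is finite.

In [8] the components are assumed smooth and the constant $L$ is displayed for $f$. The same constant is applied to the components in its inequality (16). Assumption 1 makes this explicit, as in [5].

## 4. Convergence Analysis

### 4.1. Important Lemma

All errors will be measured by

$$\delta_t=L\big(\gamma_t\|v_t\|+\mu\sqrt d\big),\qquad D=\sum_t\gamma_t\delta_t^2.$$

**Lemma 1:** Under Assumption 1,

$$\mathbb E\sum_t\gamma_t\|v_t-g_t\|^2\le(2q-1)\,\mathbb ED. \tag{5}$$

**Proof:** Taking $u=\pm\mu_je_j$ in (2) shows that $\|\hat\nabla h(x)-\nabla h(x)\|\le L\mu\sqrt d/2$ for every $L$-smooth $h$. Hence

$$\|\hat\nabla f(x_t)-g_t\|\le\delta_t/2,\qquad \|\hat\nabla f_i(x_{t+1})-\hat\nabla f_i(x_t)\|\le\delta_t. \tag{6}$$

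Let $w_t=v_t-\hat\nabla f(x_t)$, which is zero when $q$ divides $t$. For any other $t$, condition on the indices drawn before time $t$. This fixes $x_{t-1}$, $x_t$, $w_{t-1}$, $\gamma_{t-1}$ and $\delta_{t-1}$. The increment $w_t-w_{t-1}$ equals $\hat\nabla f_{i_t}(x_t)-\hat\nabla f_{i_t}(x_{t-1})$ minus its conditional mean. It therefore has conditional mean zero and, by (6), conditional second moment at most $\delta_{t-1}^2$. Since $\gamma_t\le\gamma_{t-1}$,

$$\mathbb E[\gamma_t\|w_t\|^2]\le\mathbb E[\gamma_{t-1}\|w_t\|^2]\le\mathbb E[\gamma_{t-1}\|w_{t-1}\|^2]+\mathbb E[\gamma_{t-1}\delta_{t-1}^2].$$

Unroll this to the last multiple of $q$ and sum over $t$. Each term $\mathbb E[\gamma_s\delta_s^2]$ occurs at most $q-1$ times, so $\mathbb E\sum_t\gamma_t\|w_t\|^2\le(q-1)\mathbb ED$. Finally, (6) gives $\|v_t-g_t\|^2\le2\|w_t\|^2+\delta_t^2/2$, and (5) follows. ∎

### 4.2. Convergence Analysis

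**Theorem 1:** Under Assumptions 1 and 2, for every $T\ge1$ and $\mu>0$,

$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le\frac{q^{1/4}}{\sqrt T}\left(2m_0\beta_0+\frac{G_0}4+\frac{8L^2}{\beta_0^2G_0}+R\right), \tag{7}$$

where the finite-difference term is

$$R=4\beta_0\gamma_0qL^2\,dT\mu^2\le\frac{4\sqrt q\,L^2}{G_0}\,dT\mu^2.$$

**Proof:** *Step 1: $D$ is bounded on every run.* By (4),

$$c\gamma_t^3\|v_t\|^2=(\gamma_{t-1}-\gamma_t)\,\frac{\gamma_t(\gamma_{t-1}+\gamma_t)}{\gamma_{t-1}^2}\le2(\gamma_{t-1}-\gamma_t).$$

The right side telescopes. Since $\delta_t^2\le2L^2(\gamma_t^2\|v_t\|^2+d\mu^2)$, we get

$$D\le\frac{4L^2\gamma_{-1}}c+2\gamma_0L^2dT\mu^2. \tag{8}$$

*Step 2: descent.* By (2) and the identity $2\langle g_t,v_t\rangle=\|g_t\|^2+\|v_t\|^2-\|v_t-g_t\|^2$,

$$\gamma_t\big(\|g_t\|^2+\|v_t\|^2\big)\le2\big(f(x_t)-f(x_{t+1})\big)+\gamma_t\|v_t-g_t\|^2+L\gamma_t^2\|v_t\|^2.$$

The last term is at most $\gamma_t\delta_t\|v_t\|\le\gamma_t\big(\tfrac34\|v_t\|^2+\tfrac13\delta_t^2\big)$. Summing and applying Lemma 1 gives

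$$\mathbb E\sum_t\gamma_t\Big(\|g_t\|^2+\frac14\|v_t\|^2\Big)\le2m_0+2q\,\mathbb ED. \tag{9}$$

*Step 3: the step size cancels.* Let $X=(\sum_t\|g_t\|^2)^{1/2}$, and let $\gamma=\gamma_{T-1}$ be the smallest step size. By (4) and the arithmetic-geometric mean inequality,

$$\sum_t\gamma_t\Big(\|g_t\|^2+\frac14\|v_t\|^2\Big)\ge\gamma X^2+\frac1{4c\gamma}-\frac{\gamma}{4c\gamma_{-1}^2}\ge\frac X{\sqrt c}-\frac1{4c\gamma_{-1}}. \tag{10}$$

Combining (8), (9) and (10),

$$\mathbb EX\le\sqrt c\left(2m_0+\frac1{4c\gamma_{-1}}+\frac{8qL^2\gamma_{-1}}c+4\gamma_0qL^2dT\mu^2\right).$$

Here $\sqrt c=q^{1/4}\beta_0$, $c\gamma_{-1}=\beta_0/G_0$ and $q\gamma_{-1}/c=1/(\beta_0^3G_0)$. Since $\sum_t\|g_t\|\le\sqrt T\,X$, this proves (7). ∎

The main theorem of [8] is stated in terms of

$$\Theta=m_0\beta_0+G_0+\frac L{\beta_0}+\frac{3L^2}{\beta_0^2G_0},\qquad \Lambda_T=\log\left(1+qT\Big(\frac L{\beta_0G_0}+\frac{\|\nabla f(x_0)\|}{G_0}+\frac1{\sqrt T}\Big)\right).$$

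**Corollary 1 (Theorem 1 of [8]):** Under Assumptions 1 and 2, if $\mu\le1/\sqrt{dT}$, then

$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|=O\left(\frac{q^{1/4}\,\Theta\,\Lambda_T}{\sqrt T}\right). \tag{11}$$

More precisely, the ratio of the left side to the expression inside the $O$ is bounded over all $T\ge1$ and tends to zero as $T\to\infty$.

**Proof:** The bracket in (7) is at most $(3+2\beta_0^2\sqrt q)\,\Theta$, while $\Lambda_T\ge\log(1+\sqrt T)$. ∎

### 4.3. The Constant in the Original Statement

This subsection is not needed for the proof. It explains why displaying $R$ in (7) loses nothing relative to [8].

The corresponding term is also present there. After division by $T$, inequality (39) of [8] contains $6\beta_0q^{5/4}L^2/\sqrt T$, which is then absorbed into the $O$-notation. Under the conditions $\gamma_t\le1$ and $\mu\le1/\sqrt{dT}$ listed in [8], our term $q^{1/4}R/\sqrt T$ is at most $4\beta_0q^{5/4}L^2/\sqrt T$. The rest of (7) is at most $3q^{1/4}\Theta/\sqrt T$.

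If $\mu\le1/(\beta_0q^{1/4}\sqrt{dT})$, the whole of (7) is at most $4q^{1/4}\Theta/\sqrt T$. The proof also applies to exact gradients with $\mu=0$, and for $q=n$ it then gives Theorem 1 of [5] without the logarithm.

At $\mu=1/\sqrt{dT}$, however, (11) is false if it is read with one constant valid for all $q$, $d$ and $T$ at once. In the following instances the expression inside the $O$ has order $T^{-1/4}\log T$, while the left side stays bounded away from zero as $T$ grows.

**Proposition 1:** For every even $T$ there is an instance with $n=q=T$, $\beta_0=G_0=1$, $L=2$, $m_0\le1$, $\|\nabla f(x_0)\|\le1$ and $\mu_j=\mu=1/\sqrt{dT}$ such that

$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\ge\frac1{320}-3T^{-1/4}. \tag{12}$$

**Proof:** We make the estimation error a random walk. Let $a=1/(64\sqrt T)$, and let $S_t=\varepsilon_1+\dots+\varepsilon_t$ be a sum of independent uniform signs. Consider the scalar recursion

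$$z_t=y_t+aS_t,\qquad y_{t+1}=y_t-\gamma_tz_t,$$

where $\gamma_t$ is computed as in Algorithm 1 with $z_s$ in place of $v_s$.

For fixed signs, $y_t-y_0$ is a real-analytic function of $y_0$. It tends to $-q^{-1/4}\sum_{k=1}^tk^{-1/2}$ as $y_0\to+\infty$, because each step has length at most $1$ and hence $z_s/y_0\to1$. These limits differ for different $t$. So, for all but countably many $y_0$, the finite sets $Y_{\rm odd}$ and $Y_{\rm even}$ of possible values of $y_t$ at odd and even times $t<T$ are disjoint. Fix such a $y_0\in(0,1)$. Then take $d$ so large that distinct points of $Y_{\rm odd}\cup Y_{\rm even}$ are more than $3\mu$ apart.

Put $u=d^{-1/2}(1,\dots,1)$ and

$$\phi(x)=\frac{\mu^2}{32}\max\Big\{0,\,1-\frac{4\|x\|^2}{\mu^2}\Big\}^2,\qquad h(x)=\sum_{y\in Y_{\rm odd}}\sum_{j=1}^d\phi(x-yu-\mu e_j).$$

The summands are continuously differentiable and supported on disjoint balls of radius $\mu/2$. Inside these balls their Hessians have eigenvalues in $[-1/2,1]$. Thus $h$ is $1$-smooth. By (3), $\hat\nabla h(yu)$ equals $au$ for $y\in Y_{\rm odd}$ and $0$ for $y\in Y_{\rm even}$.

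Let half of the components be $\frac12\|x\|^2+h(x)$ and the other half $\frac12\|x\|^2-h(x)$, and start at $x_0=y_0u$. Then $f(x)=\frac12\|x\|^2$, on which central differences are exact. Induction gives $x_t=y_tu$ and $v_t=z_tu$, where $\varepsilon_t$ is $(-1)^{t+1}$ times the sign of $h$ in $f_{i_t}$. In particular,

$$\|g_t\|=|y_t|\ge a|S_t|-|z_t|. \tag{13}$$

Since $z_{t+1}=(1-\gamma_t)z_t+a\varepsilon_{t+1}$ and $\gamma_t\le1$, we have $\mathbb Ez_{t+1}^2\le\mathbb Ez_t^2-\mathbb E[\gamma_tz_t^2]+a^2$. Summing gives $\mathbb E\sum_t\gamma_tz_t^2\le2$. With $b=(\sqrt T+\sum_tz_t^2)^{1/2}$, we also have

$$\sum_t\gamma_tz_t^2\ge T^{-1/4}\,\frac{b^2-\sqrt T}b\ge T^{-1/4}b-1.$$

Hence $\frac1T\sum_t\mathbb E|z_t|\le\mathbb Eb/\sqrt T\le3T^{-1/4}$.

Finally, $\mathbb ES_t^2=t$ and $\mathbb ES_t^4\le3t^2$, so Hölder's inequality gives $\mathbb E|S_t|\ge\sqrt{t/3}$. The terms with $t\ge T/2$ then give $\frac aT\sum_t\mathbb E|S_t|\ge1/(128\sqrt6)>1/320$. Together with (13), this proves (12). ∎

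The convexity of this $f$ is immaterial. Adding $3\phi(x-p)$ to every component, with $p$ far from all the queried points, makes $f$ non-convex with $L=4$ and leaves the run unchanged.

## 5. Conclusion

The convergence theorem for ZO-AdaSPIDER follows from a weighted variance recursion, a telescoping bound on $\sum_t\gamma_t^3\|v_t\|^2$ and the descent inequality. The argument needs no growth estimate for the gradients and no unweighted error bound. It shows that the unchanged algorithm converges at the rate $O(1/T^{1/2})$.

## References

[1] Duchi J, Hazan E, Singer Y. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. Journal of Machine Learning Research. Vol. 12 (2011), pp. 2121-2159.

[2] Ward R, Wu X, Bottou L. AdaGrad Stepsizes: Sharp Convergence over Nonconvex Landscapes. International Conference on Machine Learning, 2019. arXiv:1806.01811.

[3] Nguyen L M, Liu J, Scheinberg K, Takáč M. SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient. International Conference on Machine Learning, 2017.

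[4] Fang C, Li C J, Lin Z, Zhang T. SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path Integrated Differential Estimator. Neural Information Processing Systems, 2018. arXiv:1807.01695.

[5] Kavis A, Skoulakis S, Antonakopoulos K, Dadi L T, Cevher V. Adaptive Stochastic Variance Reduction for Non-convex Finite-Sum Minimization. Neural Information Processing Systems, 2022. arXiv:2211.01851.

[6] Liu S, Kailkhura B, Chen P-Y, et al. Zeroth-Order Stochastic Variance Reduction for Nonconvex Optimization. Neural Information Processing Systems, 2018. arXiv:1805.10367.

[7] Ji K, Wang Z, Zhou Y, Liang Y. Improved Zeroth-Order Variance Reduced Algorithms and Analysis for Nonconvex Optimization. International Conference on Machine Learning, 2019. arXiv:1910.12166.

[8] Zhu Y, Zhang M. An Adaptive Variance Reduction Zeroth-Order Algorithm for Finite-Sum Optimization. Frontiers in Computing and Intelligent Systems. Vol. 3, No. 3 (2023).

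[9] Jiang W, Yang S, Wang Y, Zhang L. Adaptive Variance Reduction for Stochastic Optimization under Weaker Assumptions. arXiv:2406.01959, 2024.

[10] Shestakov A, Parfenov V, Beznosikov A. Unified Theory of Adaptive Variance Reduction. arXiv:2511.04569, 2025.

[11] Yuan G. Adaptive Lipschitz-Free Proximal Gradient Methods for Stochastic Composite Nonconvex Optimization. arXiv:2502.21099, 2025.

[12] Gratton S, Toint Ph L. A Unified Convergence Theory for Adaptive First-Order Methods in the Nonconvex Case, Including AdaNorm, Full and Diagonal AdaGrad and Muon. arXiv:2604.17423, 2026.

[13] Wang B, Zhang H, Ma Z-M, Chen W. Convergence of AdaGrad for Non-convex Objectives: Simple Proofs and Relaxed Assumptions. Conference on Learning Theory, 2023. arXiv:2305.18471.

[14] Li Z, Bao H, Zhang X, Richtárik P. PAGE: A Simple and Optimal Probabilistic Gradient Estimator for Nonconvex Optimization. International Conference on Machine Learning, 2021.
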